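\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\G}{\mathbb{G}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\MH}{\mathit{MinHom}}
\newcommand{\LH}{\mathit{LHom}}
\newcommand{\VC}{\mathit{VCSP}}
\newcommand{\CS}{\mathit{CSP}}

\title{A non-dichotomy theorem for the minimum cost homomorphism problem on finitely defined classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent In the minimum cost homomorphism problem ($\MH$), one is given two digraphs and a price for sending each vertex of the first to each vertex of the second, and one looks for a cheapest homomorphism. Takhanov proved that for every fixed target the problem is polynomial-time solvable or NP-hard. He asked whether a dichotomy also holds for $\MH(\G,\G)$, where both digraphs range over a class $\G$. We show that, unless P${}={}$NP, it fails even for classes defined by finitely many forbidden induced subgraphs, and that no algorithm can separate the polynomial from the NP-hard classes of this kind. The same holds for list homomorphisms, and for a single fixed target. Our classes can be chosen to consist of undirected graphs, or of acyclic digraphs of bounded degree. The two restrictions cannot be combined: finitely defined classes of undirected graphs of bounded degree do have a dichotomy.
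\end{abstract}

\section{Introduction}

A constraint satisfaction problem asks for a homomorphism from a source structure, which describes the variables and their interactions, to a target structure, which describes the permitted values. Its complexity can be reduced by restricting either structure. Restrictions of the target alone are now well understood, and they lead to dichotomy theorems. Much less is known when both sides are restricted. We study this situation for the optimization problem with unary costs.

\begin{defi}
Let $\G_1,\G_2$ be classes of finite digraphs. Then $\MH(\G_1,\G_2)$ is the following minimization problem.

\noindent{\bf Instance:} Digraphs $S\in\G_1$, $T\in\G_2$ and weights $w_{xa}\in\N\cup\{\infty\}$ for $x\in V(S)$, $a\in V(T)$.

\noindent{\bf Solution:} A homomorphism $f:S\to T$ of finite measure, or a report that none exists.

\noindent{\bf Measure:} $\sum_{x}w_{xf(x)}$.

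\noindent The restriction to weights $0$ and $\infty$ is the list homomorphism problem $\LH(\G_1,\G_2)$.
\end{defi}

\begin{rem}
Weights are written in binary. The value $\infty$ is only a convenience, since any number larger than the sum of the finite weights can replace it. By an undirected graph we mean a symmetric digraph without loops.
\end{rem}

The problem originates in \cite{gryt}. For a fixed target and unrestricted sources, a dichotomy was proved for undirected graphs in \cite{ghry} and for all finite structures by Takhanov \cite{tak}. The last open problem of \cite{tak} asks whether $\MH(\G,\G)$ has a dichotomy as well.

If $\G$ may be arbitrary, one expects a negative answer, because a diagonalization in the style of Ladner \cite{ladner} can be written into the definition of the class. The question has more substance for classes given by finitely many forbidden induced subgraphs. Such a class has a finite description, as a fixed target does. Moreover, it is closed under deleting vertices, so padding attached to a hard instance can be removed. We prove that the answer is negative even for these classes.

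Section 2 fixes the terminology, and Section 3 states the results. The main theorem is proved in Sections 4--7. We first give local rules that bound the number of long paths in a connected network (Section 4), and encode them by rigid gadgets (Section 5). We then determine the structure of the resulting class (Section 6) and give the reductions (Section 7). Section 8 derives the non-dichotomy and undecidability statements, and Section 9 treats sparse undirected classes. Section 10 discusses earlier work and open problems.

\section{Finitely defined classes and padded problems}

Reductions, equivalence and NP-hardness refer to polynomial-time Turing reductions. For digraphs, the words \emph{edge}, \emph{adjacent} and \emph{degree} refer to the underlying graph. The \emph{$2$-core} of a graph is what remains after repeatedly deleting vertices of degree at most one.

\begin{defi}
A class of digraphs is \emph{finitely defined} if it consists of all digraphs with no induced subdigraph isomorphic to a member of some finite list.
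\end{defi}

Equivalently, there is an $r$ such that a digraph is in the class exactly when all its induced subdigraphs with at most $r$ vertices are. Adding all induced subdigraphs of one digraph $H$ preserves this property, with $\max(r,|V(H)|+1)$ in place of $r$.

A \emph{budget} is a nondecreasing function $g:\N\to\N$ with $g(n)\le n$ that is computable in time polynomial in $n$. Throughout, $D=\{0,1,2\}$.

\begin{defi}
For a budget $g$, let $\VC_g$ be the following minimization problem.

\noindent{\bf Instance:} A number $n$ in unary, a directed multigraph $X$ with at most $g(n)$ arcs and at most three arc ends at each vertex, and a table $c_e:D^2\to\N\cup\{\infty\}$ for each arc $e$.

\noindent{\bf Solution:} A map $f:V(X)\to D$ of finite measure, or a report that none exists.

\noindent{\bf Measure:} $\sum_{e=(x,y)}c_e(f(x),f(y))$.

\noindent The restriction to tables with values $0$ and $\infty$ is denoted by $\CS_g$.
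\end{defi}

\begin{rem}\label{R:col}
The $3$-colourability of a graph with $m$ edges can be expressed with at most $3m$ arcs and $\{0,\infty\}$-valued tables. Replace each vertex of degree $d$ by a path of $d$ copies joined by equality constraints, and give each copy one of the disequality constraints.
\end{rem}

\section{The non-dichotomy theorem}

\begin{thm}\label{T:main}
For every budget $g$ there are a finitely defined class $\G$ and a digraph $H\in\G$ such that
\begin{itemize}
\item $\MH(\G,\G)$, $\MH(\G,\{H\})$ and $\VC_g$ are equivalent; and
\item $\LH(\G,\G)$, $\LH(\G,\{H\})$ and $\CS_g$ are equivalent.
\end{itemize}
The class can be chosen of either of the following kinds:
\begin{itemize}
\item[(U)] its members are undirected graphs;
\item[(D)] its members are acyclic digraphs, and all but finitely many have maximum degree at most $3$.
\end{itemize}
A list of forbidden digraphs can be computed from a machine for $g$.
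\end{thm}

\begin{thm}\label{T:cons}
Assume P${}\ne{}$NP. The following hold for finitely defined classes of kind (U), and also for those of kind (D).
\begin{enumerate}
\item There are $\G$ and $H\in\G$ such that none of $\MH(\G,\G)$, $\MH(\G,\{H\})$, $\LH(\G,\G)$, $\LH(\G,\{H\})$ is polynomial-time solvable or NP-hard.
\item No algorithm, given the forbidden digraphs of $\G$, accepts whenever $\MH(\G,\G)$ is polynomial-time solvable and rejects whenever $\LH(\G,\G)$ is NP-hard.
\item For each integer $a\ge2$ there are $\G$ and $H\in\G$ such that the four problems can be solved in time $2^{O(\log^a n)}$ on inputs of length $n$. Under the Exponential Time Hypothesis, none can be solved in time $2^{o(\log^a n)}$.
\end{enumerate}
\end{thm}

Our undirected classes contain arbitrarily large complete bipartite subgraphs. This is unavoidable.

\begin{thm}\label{T:sparse}
Let $\G$ be a finitely defined class of undirected graphs that excludes some $K_{t,t}$ as a subgraph. If $\G$ has bounded tree-width, then $\MH(\G,\G)$ is polynomial-time solvable. Otherwise it is NP-hard.
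\end{thm}

The idea behind Theorem \ref{T:main} is the following. In a homomorphism to $H$, information travels only along long paths, called wires. A wire is its own padding, since deleting any of its vertices cuts it. Chords along a wire certify a computation, which assigns to a wire of length $N$ a capacity $k\le g(N)+1$. Chords between wires force any two wires in a connected network to touch, and a wire can touch at most $k$ wires. The chords constrain membership in the class, but not homomorphisms to $H$. They are single edges, so they cannot be removed without cutting a wire.

A budget $g$ is fixed in Sections 4--7.

\section{Diagrams and wires}

Let $M$ be a deterministic machine with one tape, infinite to the right, that runs in polynomial time and accepts exactly the words
\[
({\vdash}\,{\circ}^{k-2}\,{\dashv})^k\,{\diamond}^n,\qquad 2\le k\le g(n)+1 .
\]
We assume that $M$ never tries to leave the tape. Let $\Theta$ consist of the tape symbols, the pairs (state, tape symbol) and a separator $\#$. As usual, the next content of a square is a function $\delta:\Theta^3\to\Theta$ of the square and its two neighbours. The symbol $\#$ never changes, and a head that moves onto it disappears.

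There are nine \emph{marks}: $\mathrm{end}$, $\mathrm{row}$, $\mathrm{tape}$, and $(\mathrm{tail},a)$, $(\mathrm{head},a)$ for $a=1,2,3$. A \emph{label} consists of
\begin{itemize}
\item a tail index and a head index in $\{0,1,2,3\}$;
\item a symbol $\theta\in\Theta$ and a \emph{shape} in $\{\vdash,\circ,\dashv,\mathrm{none}\}$;
\item a set of marks, and a bit $\beta_\mu$ for every mark $\mu$;
\item a state of the finite automaton specified in (R1) below.
\end{itemize}
The set $\Lambda$ of labels is finite.

\begin{defi}
A \emph{diagram} is a finite directed multigraph without isolated vertices whose arcs, called \emph{beads}, have labels. It comes with thirteen partial injections on the set of beads: $\pi_\mu$ for each mark $\mu$, and $u,v,\tau,\sigma$. We write them as binary relations. We require:
\begin{itemize}
\item[(R0)] The bead ends at a vertex either have pairwise different nonzero indices, or all have index $0$ and include at most one head and at most one tail.
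\end{itemize}
A vertex of the first sort is a \emph{junction}. A bead is \emph{first} if its tail index is nonzero, \emph{last} if its head index is nonzero, and a \emph{cell} if its shape is not none. If the head of $x$ is the tail of $y$ and is not a junction, we write $y=x^+$ and $x=y^-$. A \emph{wire} is a sequence $x_0,\dots,x_{N-1}$ with $x_0$ first, $x_{i+1}=x_i^+$ and $x_{N-1}$ last.
\end{defi}

Different wires have no bead in common. A diagram is \emph{legal} if it satisfies the rules (R1)--(R8) below. All variables are universally quantified over beads, and an instance of a rule that mentions a nonexistent bead is void.

Consider the following conditions on a sequence of labels, disregarding automaton states.
\begin{itemize}
\item The symbols begin with the initial configuration of $M$ on a nonempty word $z_0z_1\dots$, followed by blanks and then $\#$. An accepting state occurs somewhere in the sequence.
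\item The shape at place $i$ is $z_i$ if $z_i$ exists and is not $\diamond$. Otherwise it is none.
\item Every mark occurs exactly once: end at the last place, row at the first shape $\dashv$, tape at the first $\#$, and the other six at cells.
\item Every $\beta_\mu$ is $0$ at the first place and $1$ at the last.
\end{itemize}
They define a regular language. Fix a deterministic automaton for it.

\begin{itemize}
\item[(R1)] The state of a bead $x$ results from reading the rest of its label, starting in the initial state if $x$ is first and in the state of $x^-$ otherwise. The state of a last bead is accepting.
\item[(R2)] If $\beta_\mu(x)=0$ and $\beta_\mu(x^+)=1$, then $\pi_\mu(x,x^+)$. If $\pi_\mu(x,y)$, then $\pi_\mu(x^-,y^+)$. If $\pi_\mu(x,y)$ and $y$ is last, then $x$ is first. If $\pi_\mu(x,y)$ and $x$ is first, then $y$ has the mark $\mu$.
\item[(R3)] If $x$ is first and $\pi_{\rm tape}(x,y)$, then $u(x,y^+)$. If $u(x,y)$, then $u(x^+,y^+)$. The same holds with $\pi_{\rm row},v$ in place of $\pi_{\rm tape},u$.
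\item[(R4)] If $u(x,y)$, then $\theta(y)=\delta(\theta(x^-),\theta(x),\theta(x^+))$. When $x$ is first, $\#$ replaces $\theta(x^-)$.
\item[(R5)] The relation $\tau$ is symmetric, and $\tau(x,x)$ holds for first beads $x$. If $\tau(x,y)$, $v(y,y')$ and the shape of $x$ is not $\dashv$, then $\tau(x^+,y')$.
\item[(R6)] The relation $\sigma$ is symmetric. If $\sigma(x,y)$, then $x,y$ are cells of the same shape; moreover $\sigma(x^+,y^+)$ unless this shape is $\dashv$, and $\sigma(x^-,y^-)$ unless it is $\vdash$.
\item[(R7)] If $\tau(y_1,y_2)$, $\sigma(y_2,y_3)$, $\tau(y_3,y_4)$, $\sigma(y_4,y_5)$ and $\tau(y_5,y_6)$, then $\sigma(y_1,y_6)$.
\end{itemize}
Let $x$ be a first bead. The \emph{$a$-th port} of its tail is the image of $x$ under $\pi_{(\mathrm{tail},a)}$. If $\pi_{\rm end}(x,y)$ and $y$ is last, the $a$-th port of the head of $y$ is the image of $x$ under $\pi_{(\mathrm{head},a)}$.
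\begin{itemize}
\item[(R8)] If two bead ends with indices $a\ne b$ meet at a junction, then $\sigma$ relates the $b$-th port of the former to the $a$-th port of the latter, provided both ports exist.
\end{itemize}
No rule requires a bead to exist, and each involves at most six beads. Thus legality is preserved by deleting beads, and it can be checked on sets of at most six beads.

\begin{lem}\label{L:wire}
Let $x_0,\dots,x_{N-1}$ be a wire in a legal diagram. There is a $k$ with $2\le k\le g(N)+1$ such that the cells of the wire are the beads $(i,j):=x_{ik+j}$, $0\le i,j<k$. The cell $(i,j)$ has shape $\vdash$ exactly when $j=0$, and shape $\dashv$ exactly when $j=k-1$. The map $\tau$ sends $(i,j)$ to $(j,i)$. All ports of both ends exist and are cells of the wire.
\end{lem}

\begin{proof}
By (R1), the labels satisfy the four listed conditions. For each mark $\mu$, the bit $\beta_\mu$ changes from $0$ to $1$ somewhere, so $\pi_\mu(x_i,x_{i+1})$ for some $i$. By (R2), this pair can be moved outwards until one member reaches an end of the wire, and at that moment the left member is $x_0$. Hence $\pi_\mu$ sends $x_0$ to the bead of the wire marked $\mu$. This proves the assertion about ports.

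Let the first $\#$ be at $x_{L-1}$. By (R3), $u(x_i,x_{i+L})$ holds whenever $i+L<N$. By (R4) and induction, the symbols form an initial part of the sequence of configurations of $M$ on $L-1$ squares, each followed by $\#$. An accepting state occurs, so $M$ accepts the input. This gives $k$ and the assertion about shapes. Since the input is shorter than the wire, $k\le g(N)+1$.

By (R3) again, $v(x_i,x_{i+k})$ holds whenever $i+k<N$. So, by (R5), $\tau((i,j),(j,i))$ with $j<k-1$ implies $\tau((i,j+1),(j+1,i))$. Starting from $(0,0)$ we obtain the assertion about $\tau$ for all $(0,j)$, by symmetry for all $(i,0)$, and then for all $(i,j)$.
\end{proof}

We call $\{(i,j):0\le j<k\}$ the $i$-th \emph{row} of the wire. The next lemma is the central step: the local rules bound the size of a whole network.

\begin{lem}\label{L:count}
In a legal diagram with at most $N$ beads, a family of wires whose union is connected has at most $g(N)+1$ members.
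\end{lem}

\begin{proof}
Say that two wires, possibly equal, \emph{touch} if $\sigma$ relates a cell of one to a cell of the other. If $\mathcal A$ touches $\mathcal B$, then by (R6) and Lemma \ref{L:wire}, $\sigma$ maps an entire row of $\mathcal A$ into $\mathcal B$. Since $\sigma$ is a partial function, a wire with $k$ rows touches at most $k$ wires.

Touching is symmetric, and we claim that it is transitive. Suppose $\sigma$ maps row $i$ of $\mathcal A$ into $\mathcal B$ and row $j$ of $\mathcal A$ into $\mathcal C$. Let $y_3,y_4$ be the cells $(i,j),(j,i)$ of $\mathcal A$. Then $y_2=\sigma(y_3)$ and $y_1=\tau(y_2)$ are cells of $\mathcal B$, while $y_5=\sigma(y_4)$ and $y_6=\tau(y_5)$ are cells of $\mathcal C$. Rule (R7) gives $\sigma(y_1,y_6)$, so $\mathcal B$ touches $\mathcal C$.

By (R8), different wires with a common junction touch. Hence, in a connected family with at least two members, each member touches all members, including itself. The bound follows from Lemma \ref{L:wire}.
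\end{proof}

\begin{lem}\label{L:real}
Given an instance of $\VC_g$ whose multigraph $X$ has no isolated vertices, one can construct in polynomial time a legal diagram obtained from $X$ by replacing each arc with a wire.
\end{lem}

\begin{proof}
Number the arcs $0,\dots,m-1$, where $1\le m\le g(n)$, and let $k$ be the even number in $\{m,m+1\}$. Run $M$ on $({\vdash}{\circ}^{k-2}{\dashv})^k{\diamond}^n$. Choose an even $L$ of polynomial size such that the run fits on $L-1$ squares. Every wire lists the configurations of this run, each followed by $\#$, and has the corresponding shapes. Its length $N$ is even. Give the wire ends at each vertex of $X$ different nonzero indices.

Write $(h,i,j)$ for the cell $(i,j)$ of wire $h$. If the end with index $a$ at the tail junction of wire $h$ belongs to wire $i$, put the mark $(\mathrm{tail},a)$ on $(h,i,1)$. If there is no such end, put it on $(h,0,1)$. Treat heads in the same way.

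Every mark $\mu$ now has an odd place $2p+1$ in its wire. Let $\beta_\mu$ be $0$ on $x_0,\dots,x_p$ and $1$ afterwards, and let $\pi_\mu$ consist of the pairs $(x_j,x_{2p+1-j})$, $0\le j\le p$. Let $u$ and $v$ be the shifts by $L$ and $k$ within each wire, and record the run of the automaton. Finally, put
\[
\tau(h,i,j)=(h,j,i),\qquad \sigma(h,i,j)=(i,h,j)\quad\text{if } i<m,
\]
leaving these maps undefined elsewhere. Rules (R0)--(R6) hold by construction. Rule (R7) holds because $\tau\sigma\tau\sigma\tau=\sigma$ for these two transpositions of three coordinates. If ends of wires $h$ and $i$ meet, the ports in (R8) are $(h,i,1)$ and $(i,h,1)$, and $\sigma$ relates them.
\end{proof}

\section{Rigid gadgets}

Let $\rho_1,\dots,\rho_{13}$ be the thirteen relation symbols. Define a graph $P$ whose vertices, called \emph{positions}, are $*$ and the pairs $(\lambda,j)$ with $\lambda\in\Lambda$, $1\le j\le53$. For each $\lambda$ it has the \emph{$\lambda$-cycle}
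\[
*,\ (\lambda,1),\ \dots,\ (\lambda,53),\ *.
\]
It also has the \emph{chords} $\{(\lambda,2i+26),(\lambda',2i-1)\}$ for all $\lambda,\lambda'$ and $1\le i\le13$. Call $*$ and the positions with even $j$ \emph{even}, and the others \emph{odd}. Then $P$ is simple and bipartite. Number the edges of the $\lambda$-cycles $1,\dots,q$, and call these numbers \emph{colours}.

For each colour $c$ we define a gadget $R_c$ on $\{0,\dots,\ell\}$. It contains the path $0,1,\dots,\ell$, called its \emph{spine}.
\begin{itemize}
\item[(U)] Here $\ell=3q+6$. The edges are the pairs $\{i,j\}$ with $1\le|i-j|\le2$, together with $\{0,\ell\}$ and $\{0,3c+2\}$.
\item[(D)] Here $\ell=2q+7$, and $R_c$ is an orientation of the spine. It has $c+1$ forward arcs, one backward arc, $q+2$ forward arcs, one backward arc and $q+2-c$ forward arcs, in this order.
\end{itemize}
Obtain $B$ from $P$ by replacing the edge of each colour $c$ with $R_c$, placing $0$ at its even end and $\ell$ at its odd end. Keep the chords, and in case (D) direct them from even to odd. The vertices of $B$ are called \emph{types}, and $Q=V(B)$. Spine edges and chords are \emph{thin}. The other edges are \emph{thick}; they occur only in case (U).

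\begin{lem}\label{L:rigid}
The only homomorphism from $R_c$ to $B$ is the inclusion.
\end{lem}

\begin{proof}
(D) Even positions are sources and odd positions are sinks. So the only directed paths of length $q+2$ in $B$ are the middle runs of the gadgets, and the middle run of $R_c$ is mapped onto that of some $R_d$. The first vertex of this run has two out-neighbours. Only one of them, the end of the first run, is the end of a directed path of length two. Therefore the first run of $R_c$ is mapped onto a final part of the first run of $R_d$, and $c+1\le d+1$. Symmetrically, $q+2-c\le q+2-d$. Hence $c=d$ and the map is the inclusion.

(U) The triangles of $R_c$ are exactly the triples $\{i,i+1,i+2\}$. In a $3$-colouring they would force $0$ and $\ell$ to have the same value, so $R_c$ is not $3$-colourable.

However, $R_c-i$ is $3$-colourable for every vertex $i$. For $i\in\{0,\ell\}$, give $j$ the value $j\bmod3$. Otherwise choose a permutation $\varphi$ of $\mathbb Z_3$ with $\varphi(1)=0$ and $\varphi(i+1)\ne i-1$. This is possible: for $i\equiv0$ the second condition follows from the first, and for $i\not\equiv0$ there are two choices of $\varphi(i+1)$. Give $j$ the value $j\bmod 3$ if $j<i$, and $\varphi(j)$ if $j>i$. The second condition takes care of the edge $\{i-1,i+1\}$, and the first takes care of $\{0,\ell\}$ and $\{0,3c+2\}$.

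The positions induce a bipartite subgraph of $B$, so each triangle of $B$ lies in a gadget. Different gadgets have no common edge, and consecutive triangles of $R_c$ have images with a common edge. Thus the image of $R_c$ lies in one gadget $R_d$, which is an induced subgraph of $B$. By the colouring properties, the map is onto $V(R_d)$. The two gadgets have equally many vertices and edges, so it is an isomorphism.

The vertex $0$ is fixed, being the only vertex on two edges that lie in no triangle. Then $1$ and $2$ are fixed, because they complete the triangle at $0$ and lie in two and three triangles respectively. Following the chain of triangles, all vertices are fixed. In particular $c=d$.
\end{proof}

\begin{defi}
The \emph{encoding} $E(\Delta)$ of a diagram $\Delta$ is the following digraph. The vertices of $\Delta$ get the type $*$. Each bead with label $\lambda$ is replaced by a path, from its tail to its head, whose types follow the spines around the $\lambda$-cycle. Vertices whose types are positions are called \emph{posts}. Whenever $\rho_i(x,y)$, post number $2i+26$ of $x$ is joined by a chord to post number $2i-1$ of $y$. Finally, any two vertices whose types form a thick edge are joined.

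The digraph $H$ has three posts $(p,b)$, $b\in D$, of each position type $p$. For each edge $pp'$ of $P$ with a colour $c$, and each $(b,b')\in D^2$, it has a separate copy of the spine of $R_c$ between $(p,b)$ and $(p',b')$. Any two of its vertices whose types form a thick edge \emph{or a chord} are joined.

In both digraphs, orientations are copied from $B$.
\end{defi}

A \emph{segment of colour $c$} in a digraph $S$ is a homomorphism $R_c\to S$; we also use the word for its image. Taking types is a homomorphism from $E(\Delta)$, and from $H$, to $B$. By Lemma \ref{L:rigid}, the segments in these digraphs are exactly the copies of spines used to build them. The following properties of $E(\Delta)$ come from (R0) and from the fact that the $\rho_i$ are partial injections.
\begin{itemize}
\item[(E1)] Every vertex is on at most three thin edges and at most one chord. An inner vertex of a segment has no thin edges besides its two spine edges.
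\item[(E2)] A post is an end of at most one segment of each colour.
\end{itemize}

\section{Structure of the class}

Let $S$ be a digraph and $Z\subseteq V(S)$. A \emph{chart} of $Z$ is an isomorphism of $S[Z]$ onto an induced subdigraph of $E(\Delta)$ for some legal $\Delta$. The resulting map $Z\to Q$ is a \emph{typing} of $Z$. Put
\[
s=10|Q|^2,\qquad r_{4|Q|+1}=0,\qquad r_i=s+|Q|^s\,r_{i+1}\quad(0\le i\le4|Q|).
\]

\begin{defi}
The class $\G_0$ consists of the digraphs in which every set of at most $r_0$ vertices has a chart. The class $\G$ consists of $\G_0$ and the induced subdigraphs of $H$.
\end{defi}

Both classes are finitely defined, and $\G_0$ contains the encodings of all legal diagrams. A chart of $Z$ needs at most $|Z|$ beads, since the others can be deleted. So the forbidden digraphs can be computed. In case (U), all members of $\G$ are undirected graphs. In case (D), no member has a directed walk of length $q+3$, and the members of $\G_0$ have maximum degree at most $3$. Thus $\G$ is of the required kind.

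A member $S$ of $\G_0$ need not be part of a single encoding, so its structure has to be recovered from charts. A chart sends segments to segments of the same colour. Call the ends of segments the \emph{posts} of $S$. By taking charts of at most three segments, we obtain:
\begin{itemize}
\item[(S1)] Segments are injective, and segments with a common inner vertex coincide. A vertex receives the same type from all segments containing it.
\item[(S2)] A post is an end of at most one segment of each colour. It is adjacent to at most one post whose type forms a chord with its own type. We call such an edge a chord of $S$.
\item[(S3)] An edge between vertices of two segments, possibly equal, is a spine edge of one of them, or a chord, or has ends whose types form a thick edge.
\end{itemize}
A \emph{bead} of $S$ with label $\lambda$ is a sequence of $54$ segments, joined end to end, whose colours follow the $\lambda$-cycle. The beads and the chords between them form a diagram $\Delta(S)$. It is legal, because any six beads lie in a chart, which preserves their labels, their common ends, and the presence or absence of chords.

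\begin{lem}\label{L:core}
Regard a family of segments of $S\in\G_0$ as the edges of a graph on the posts. Every component of the $2$-core of this graph is a cycle, or a union of at most $g(|V(S)|)+1$ wires of $\Delta(S)$.
\end{lem}

\begin{proof}
At a post of type $(\lambda,j)$ only two colours can occur, each at most once. In the $2$-core both must occur. Hence every segment of the $2$-core extends to a bead within the $2$-core. By (R0), a bead in the $2$-core is followed there by its successor unless it is last, and preceded by its predecessor unless it is first. A component is therefore a cycle without junctions, or a union of wires. Apply Lemma \ref{L:count}.
\end{proof}

In case (U), vertices outside segments may have ambiguous types and many neighbours. The next two lemmas deal with this. For $\alpha,\alpha'\in Q$, write $\alpha\approx\alpha'$ if they form a thick edge.

\begin{lem}\label{L:anchor}
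For $S\in\G_0$, one can find in polynomial time a set $A$ of at most $4|Q|$ vertices and a map $t^*:V(S)\setminus A\to Q$ with the following property. Every $Z\subseteq V(S)\setminus A$ with $|Z|\le s$ has a typing $t'$ such that, for all $x,y\in Z$,
\[
t'(x)\approx t'(y)\iff t^*(x)\approx t^*(y).
\]
\end{lem}

\begin{proof}
In case (D), take $A=\emptyset$ and any $t^*$. Consider case (U). Call a map $t:A\to Q$ \emph{$i$-good} if it extends to a typing of $A\cup Z$ for every $Z$ with $|Z|\le r_i$. The empty map is $0$-good, and restrictions of $i$-good maps are $i$-good. Among the maps $t:A\to Q$ that are $|A|$-good and use each type at most four times, choose one with $a=|A|$ largest. Call a type \emph{frequent} if $t$ uses it four times.

Let $Z$ be disjoint from $A$, with $|Z|\le s$. Some extension $t'$ of $t$ to $A\cup Z$ is $(a+1)$-good. Otherwise, each of the at most $|Q|^s$ extensions fails on some set of at most $r_{a+1}$ vertices. The union of these sets with $Z$ has at most $r_a$ vertices, and $t$ fails on it, a contradiction.

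For $x\in Z$, the restriction of $t'$ to $A\cup\{x\}$ is $(a+1)$-good. By the choice of $a$, the type $t'(x)$ is frequent. Apply this with $Z=\{x\}$ to define $t^*(x)$; it is also frequent.

Let $\alpha$ be frequent. By (E1), $t'(x)\approx\alpha$ holds exactly when $x$ is adjacent to all four vertices of $t^{-1}(\alpha)$. The same is true of $t^*(x)$. Using this first for $x$ and then for $y$, we get
\[
t'(x)\approx t'(y)\iff t^*(x)\approx t'(y)\iff t^*(x)\approx t^*(y).
\]
All sets considered have bounded size, so exhaustive search takes polynomial time.
\end{proof}

Any two vertices with $t^*(x)\approx t^*(y)$ are adjacent. Call these edges \emph{dense}. Let $F$ be $S-A$ without its dense edges, and let $K$ be the $2$-core of $F$.

\begin{lem}\label{L:cover}
Every edge of $K$ lies on the spine of a segment whose spine is contained in $K$, or is a chord between ends of such segments.
\end{lem}

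\begin{proof}
Extend the edge by $\ell$ steps in both directions to a non-backtracking walk in $K$. The walk has at most $s$ vertices. The chart given by Lemma \ref{L:anchor} sends it to a non-backtracking walk of thin edges. By (E1), such a walk cannot leave a spine at an inner vertex, and cannot use two chords in succession. So the middle edge lies on a spine traversed in full, or is a chord between two spines traversed in full. A chart is an isomorphism of induced subdigraphs, so these spines pull back to segments of $S$.
\end{proof}

For $Y\subseteq V(T)$, let $C(Y)$ be the set of vertices adjacent to every vertex of $Y$.

\begin{lem}\label{L:common}
In case (U), let $T\in\G_0$ and $Y\subseteq V(T)$. Then $C(Y)=C(Y')$ for some $Y'$ with $|Y'|\le4|Q|^2$.
\end{lem}

\begin{proof}
Take a minimal $Y'=\{y_1,\dots,y_p\}\subseteq Y$ with $C(Y')=C(Y)$. For each $i$ there is a vertex $z_i$ adjacent to every $y_j$ except $y_i$. If $p>4|Q|^2$, take a chart of $4|Q|^2+1$ of the pairs $(y_i,z_i)$. Five of them have the same pair of types. These types do not form a thick edge, since $y_i$ and $z_i$ are not adjacent. Each of the five vertices $z_i$ is then on four thin edges, contrary to (E1).
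\end{proof}

\section{Final step in the proof of Theorem \ref{T:main}}

\begin{lem}\label{L:toH}
Let $S\in\G_0$ and let $U$ be the vertex set of a family of segments. The homomorphisms $S[U]\to H$ correspond bijectively to the maps from the ends of these segments to $D$. The image of each segment is determined by the values at its two ends.
\end{lem}

\begin{proof}
A homomorphism sends each segment to a segment of the same colour. So it sends a post of type $p$ to some $(p,b)$, and it is determined by these values $b$. Conversely, given the values, map each segment to the corresponding spine of $H$. By (S1), this is well defined and preserves types. By (S3) and the definition of $H$, it preserves all arcs.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:main}]
We reduce $\VC_g$ to $\MH(\G,\{H\})$, and $\MH(\G,\G)$ to $\VC_g$. Both reductions take $\{0,\infty\}$-valued instances to $\{0,\infty\}$-valued instances. Since $H\in\G$, this proves both assertions.

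\medskip
\noindent\emph{The lower bound.} Given an instance of $\VC_g$, discard isolated vertices, build the diagram $\Delta$ of Lemma \ref{L:real}, and put $S=E(\Delta)\in\G$. By Lemma \ref{L:toH}, homomorphisms $S\to H$ are arbitrary assignments of values to the posts. The image of an inner vertex of a segment determines the values at both ends. Weights on one inner vertex can therefore realize any table $D^2\to\N\cup\{\infty\}$. Put $c_e$ on the first segment of wire $e$, enforce equality on its other segments, and let all remaining weights be zero. The solutions of the two instances correspond and have the same measure.

\medskip
\noindent\emph{The upper bound.} Let $S,T\in\G$. If $S$ is an induced subdigraph of $H$, use exhaustive search. If $T$ is, replace it by $H$ and give the added vertices infinite weight. So assume $S\in\G_0$, and either $T\in\G_0$ or $T=H$. Compute $A$, $t^*$, $F$ and $K$.

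First, try every homomorphism $S[A]\to T$. For each, use infinite weights to exclude the images of other vertices that are incompatible with it.

Second, for each thick edge $\alpha\alpha'$ of $B$, try every set $W$ of the form $C(Y)$. Use infinite weights to confine $(t^*)^{-1}(\alpha')$ to $W$, and $(t^*)^{-1}(\alpha)$ to $C(W)$. There are polynomially many combinations of choices, by Lemma \ref{L:common} or because $T=H$ is fixed. Every homomorphism $f$ survives one of them: take $Y=f((t^*)^{-1}(\alpha))$. After these choices, any assignment of finite weight preserves the dense edges. It remains to find a cheapest homomorphism $F\to T$.

Third, eliminate the vertices of degree at most one from $F$, one at a time. An isolated vertex is optimized separately. For a leaf $x$ with neighbour $y$, add to each $w_{yb}$ the least weight of an image of $x$ compatible with $y\mapsto b$, and delete $x$. This leaves $K$, whose components can be treated separately.

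Let $U$ be the vertex set of a component. Since dense edges are preserved automatically, its homomorphisms of finite weight are exactly those of $S[U]$. By Lemma \ref{L:cover}, $U$ is a union of segments, connected through common posts and chords.

Suppose $T\in\G_0$. Order these segments so that each one after the first shares a post with an earlier one, or is joined to an earlier one by a chord. Let $U_i$ be the vertex set of the first $i$ segments. A homomorphism $S[U_i]\to T$ preserves colours of segments, hence types and chords. By (S2) for $T$, there are at most $|V(T)|$ homomorphisms on $U_1$, and each homomorphism on $U_i$ has at most one extension to $U_{i+1}$. Each step adds a bounded number of vertices. So all homomorphisms $S[U]\to T$ can be listed in polynomial time.

Suppose $T=H$. By Lemma \ref{L:toH}, we must assign values in $D$ to the posts so as to minimize a sum of costs on posts and on segments. Consider the graph whose edges are the segments, and again eliminate vertices of degree at most one. By Lemma \ref{L:core}, each remaining component is a cycle, which is solved by dynamic programming, or a union of at most $g(n)+1$ wires, where $n=|V(S)|$.

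In the latter case, dynamic programming replaces each wire by a single table on its ends. Add the cost of each junction to one incident table. If there are $g(n)+1$ arcs, delete one and try all values of its ends, enforcing them by infinite entries in the remaining incident tables. By (R0), we obtain at most nine instances of $\VC_g$ with parameter $n$. An optimal homomorphism is recovered by reversing the eliminations.
\end{proof}

\section{Intermediate complexity and undecidability}

\begin{lem}\label{L:diag}
If P${}\ne{}$NP, there is a budget $g(n)=n^{o(1)}$ for which $\CS_g$ is not polynomial-time solvable.
\end{lem}

\begin{proof}
Let $M_1,M_2,\dots$ be an effective list of the clocked polynomial-time machines. We define a nondecreasing function $h$ with $h(1)=1$, and put
\[
g(0)=0,\qquad g(n)=\max_{1\le j\le n}\lfloor j^{1/h(j)}\rfloor .
\]
To define $h(n+1)$, spend $n$ steps going through the instances of $\CS_g$ in order of length. Decide by exhaustive search whether each has a solution, and compare with the answer of $M_{h(n)}$. Only the stored values $g(0),\dots,g(n)$ can be needed, and looking one up counts as one step. Put $h(n+1)=h(n)+1$ if an error is found, and $h(n+1)=h(n)$ otherwise. Then $g$ is a budget.

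Suppose $h$ is eventually equal to $i$. Then $M_i$ makes no error, and $g(n)\ge\lfloor n^{1/i}\rfloor$. By Remark \ref{R:col}, taking $n=(3m)^i$ decides $3$-colourability in polynomial time, a contradiction. So $h$ is unbounded. Consequently every $M_i$ makes an error, and $g(n)=n^{o(1)}$.
\end{proof}

An instance of $\VC_g$ has few arcs, but its tables may contain long numbers. We use the following case of a theorem of Frank and Tardos \cite{ft}.

\begin{thm}\label{T:ft}
Given $w\in\mathbb Z^d$, one can compute in polynomial time a vector $\bar w\in\mathbb Z^d$ with entries of $O(d^3)$ bits such that $w\cdot b$ and $\bar w\cdot b$ have the same sign for all $b\in\{-1,0,1\}^d$.
\end{thm}

\begin{lem}\label{L:nothard}
If $g(n)\le n^{o(1)}$ and $\VC_g$ is NP-hard, then P${}={}$NP.
\end{lem}

\begin{proof}
Consider a reduction from SAT to $\VC_g$ on an input of length $m$. Each query has $e\le m^{o(1)}$ arcs. Let $w$ list its at most $9e$ finite table entries. The measure of a solution is $w\cdot\chi$, where $\chi$ is the $0/1$ vector of the entries it uses. By Theorem \ref{T:ft}, replacing $w$ by $\bar w$ preserves the optimal solutions. An optimal solution can then be found with $e^{O(1)}$ SAT queries of length $e^{O(1)}$.

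For large $m$ these queries have length at most $\sqrt m$, and we answer them recursively. The running time satisfies $t(m)\le m^{c}\,t(\sqrt m)$ for a constant $c$. Hence $t(m)=O(m^{2c})$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:cons}]
1. Apply Theorem \ref{T:main} to the budget of Lemma \ref{L:diag}, and use Lemma \ref{L:nothard}.

2. Given a Turing machine, let $g(n)=n$ if it halts on the empty input within $n$ steps, and $g(n)=0$ otherwise. Compute the forbidden digraphs for this budget. If the machine never halts, $\VC_g$ is trivial, so $\MH(\G,\G)$ is polynomial-time solvable. If it halts, $\CS_g$ is NP-hard by Remark \ref{R:col}, and so is $\LH(\G,\G)$. A separating algorithm would therefore solve the halting problem.

3. Take $g(n)=\min(n,\lfloor\log_2n\rfloor^a)$ for $n\ge1$. Exhaustive search for $\VC_g$ gives the upper bound. A graph with $m$ edges, $m$ large, gives an instance of $\CS_g$ with $n=2^{\lceil(3m)^{1/a}\rceil}$. This gives an instance of $\LH(\G,\{H\})$ in time $2^{O(m^{1/a})}$. A faster algorithm would thus decide $3$-colourability in time $2^{o(m)}$, which contradicts the Exponential Time Hypothesis \cite{ipz}.
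\end{proof}

\section{Sparse undirected classes}

A \emph{tripod} is a forest in which every component has at most three leaves. Lozin and Razgon \cite{lr} proved the following.

\begin{thm}\label{T:lr}
The class of undirected graphs defined by a finite list $\mathcal F$ of forbidden induced subgraphs has bounded tree-width if and only if $\mathcal F$ contains a complete graph, a complete bipartite graph, a tripod and the line graph of a tripod.
\end{thm}

\begin{proof}[Proof of Theorem \ref{T:sparse}]
For bounded tree-width, use dynamic programming on a tree decomposition of the source. Otherwise, since $\G$ excludes large complete and complete bipartite graphs, Theorem \ref{T:lr} shows that $\mathcal F$ contains no tripod or no line graph of a tripod. Let $p\ge4$ bound the orders of the graphs in $\mathcal F$. We reduce from the maximum independent set problem in a graph $X$ of maximum degree $3$, which is NP-hard \cite{gjs}.

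Suppose $\mathcal F$ contains no tripod. Subdivide each edge of $X$ with $2p$ vertices. This increases the independence number by $p|E(X)|$ \cite{poljak}, and the new graph $X'$ is easily $3$-coloured. Subdivide each edge once more to get $S$. Let $T$ be $K_{1,3}$ with each edge subdivided once. All induced subgraphs of $S$ and $T$ with at most $p$ vertices are tripods, so $S,T\in\G$.

Allow a vertex of $X'$ with colour $i$ to go to the $i$-th leaf of $T$ at cost $0$, or to the centre at cost $1$. Leave the other vertices free. The images of adjacent vertices of $X'$ have a common neighbour unless both are leaves. Hence an optimal homomorphism yields a maximum independent set of $X'$.

Suppose $\mathcal F$ contains no line graph of a tripod. Replace each vertex of $X$ by a triangle, and each edge by a path with $p$ inner vertices, using each corner at most once. The resulting graph and the target $K_3$ belong to $\G$. Give the corners of each triangle the lists $\{0,1\},\{1,2\},\{2,0\}$. The triangle then has two colourings, which differ at every corner. Call one of them \emph{selected}, and charge $1$ for the other.

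Consider a path whose ends have selected colours $\gamma_0$ and $\gamma_p$. Choose a walk $\gamma_0,\dots,\gamma_p$ in $K_3$ with $\gamma_0\ne\gamma_2$, and give the $i$-th inner vertex the list $\{\gamma_{i-1},\gamma_i\}$. If the left end is selected, the inner colours are forced to be $\gamma_1,\dots,\gamma_p$, which works exactly when the right end is not selected. If only the right end is selected, use $\gamma_0,\dots,\gamma_{p-1}$. If neither is, use $\gamma_0,\gamma_2,\dots,\gamma_p$. So the feasible sets of selected triangles are exactly the independent sets of $X$.
\end{proof}

\section{Related work and open problems}

For a fixed target and unrestricted sources, dichotomies are known for $\MH$ \cite{ghry,hr,tak} and for list homomorphisms \cite{bulatov,fhh}. Theorem \ref{T:cons} shows that neither survives finitely many forbidden induced subgraphs in the source. Source classes closed under inverse homomorphisms are studied in \cite{krt,tak2}. Okrasa and Rz\k{a}\.zewski \cite{or} study list homomorphisms from graphs with one forbidden induced subgraph.

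The closest negative results we know are those of Bodirsky and Grohe \cite{bg} and of Chen, Thurley and Weyer \cite{ctw}. They obtain intermediate homomorphism and embedding problems by restricting the source to a class defined by diagonalization. Lemma \ref{L:diag} and the recursion in Lemma \ref{L:nothard} follow Impagliazzo's padding proof of Ladner's theorem, as presented in \cite{df}. What we add is a way to enforce the padding by finitely many forbidden induced subgraphs, while controlling homomorphisms between all members of the class.

Several other ingredients are standard. Rule (R4) is the usual computation tableau. Oriented paths were used to encode relations by Feder and Vardi \cite{fv}, and our undirected gadgets are variants of the triangle-connected rigid graphs in \cite{hn}. Theorem \ref{T:sparse} is a short consequence of \cite{lr}, and its first reduction is essentially the one for the bipartite claw in \cite{ghry}.

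Three questions remain.

1. Is there a dichotomy for $\MH(\G,\G)$ when a class of digraphs is defined by finitely many forbidden subdigraphs, not necessarily induced? Our proof needs chords that cannot be deleted on their own. For undirected graphs with a forbidden bipartite subgraph, Theorem \ref{T:sparse} gives a positive answer.

2. Our lists of forbidden graphs are very long. Does intermediate complexity occur for a single forbidden induced subgraph?

3. Our target $H$ is large and depends on $g$. For which targets $H$ does $\MH(\G,\{H\})$ have a dichotomy as $\G$ ranges over the finitely defined classes?

\end{document}
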